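# A Square-Root Law for Group Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group privacy (GP) requires that an output reveal little about any $m$ records of the input. It is usually obtained by running a differential privacy (DP) mechanism with $m$ times more noise, and tight accounting for the standard mechanisms confirms that they need noise linear in $m$. We show that high-dimensional estimation does not require this linear cost. For every constant privacy budget $\epsilon\le 1$, the optimal number of samples for estimating a $d$-dimensional Gaussian mean to error $\gamma$ under approximate or Rényi GP is, up to logarithmic factors,
$$\frac d{\gamma^2}+\frac{d\sqrt m+m\sqrt d}{\gamma\epsilon}.$$
The same formula holds for arbitrarily small $\epsilon$ when $m\le\epsilon d$. In contrast, every mechanism obtained by the generic DP-to-GP conversion needs $\Omega(dm/(\gamma\epsilon))$ samples. Our privacy guarantees hold for all datasets and all groups.

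We also prove a converse that applies to every task on finite domains: a Rényi GP mechanism with budget $\tau$ is close, on every input, to a Rényi DP mechanism with budget $8\tau/m$. In this sense the square root is the best possible law. Finally, we give a polynomial-time filter that attains the optimal rate for $m\le\sqrt d$ and can be inserted into DP-SGD.

## 1 INTRODUCTION

Differential privacy [10] protects one record at a time. Sensitive information often belongs to a family, a business or a community, whose members the analyst cannot identify in advance. Group privacy addresses this by requiring similar output distributions on any two datasets that differ in $m$ records.

The usual route to GP is to run a DP mechanism with budget $\epsilon/m$. Jiang, Luo, Yang and Xiao [15] questioned this practice of deriving GP from a black-box DP guarantee, and gave a much sharper analysis of subsampled mechanisms. Their lower bounds show that these mechanisms still need noise proportional to $m$, which led them to propose relaxing the definition. That leaves a more basic question. If a mechanism is *designed* for groups, how much must group privacy cost?

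**Main observation.** A $d$-dimensional Gaussian record has norm about $\sqrt d$, so $m$ identical records move a sum by $m\sqrt d$. Existing mechanisms calibrate their noise to this case. In a random sample, however, *every* set of $m$ centered records has a sum of norm $\widetilde O(\sqrt{md}+m)$, because the records are nearly orthogonal. A mechanism must be private on datasets that contain many aligned records, but it need not be accurate on them. It can therefore respond fully to one record and only weakly to a coordinated group. A conversion that sees only the individual privacy parameters cannot detect this behavior.

**Our contributions.** We turn this observation into three results.

First, we determine the sample complexity of Gaussian mean estimation under GP (Theorems 3.1 and 3.3). The table shows the cost of privacy for constant $\epsilon$, omitting logarithms and the common factor $1/\gamma$.

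| Mechanisms | Cost of privacy |
|---|---|
| Any DP mechanism with the generic conversion | at least $dm$ |
| Polynomial time (Corollary 4.1) | at most $d\sqrt m+md^{3/4}$ |
| Optimal (Theorems 3.1 and 3.3) | $d\sqrt m+m\sqrt d$ |

The saving is a factor of $\sqrt{\min\{m,d\}}$. For $m\le d$, protecting all groups of size $m$ costs essentially the same as protecting the blocks of one fixed partition. The upper bound follows from a general theorem that calibrates noise to the group sensitivity of a statistic on typical data.

Second, we prove that every Rényi GP mechanism can be approximated by a Rényi DP mechanism whose budget is smaller by a factor of order $m$ (Theorem 3.4). Rényi budgets are inversely quadratic in the noise level, so this corresponds to a factor $\sqrt m$ in noise.

Third, we give a quadratic program that downweights records with large pairwise inner products (Theorem 4.1). It reduces the worst-case group sensitivity of a clipped sum and leaves the sum unchanged on nearly orthogonal inputs. It combines directly with the subsampling bound of [15].

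The results have two limitations. When $\epsilon\to0$ and $m>\epsilon d$, our upper and lower bounds can differ by a factor of up to $\epsilon^{-1/2}$, besides logarithms. Also, we attain the optimal rate in polynomial time only for $m\le\sqrt d$.

## 2 PRELIMINARIES

### 2.1 Group Privacy

A dataset is a tuple of $n$ records, and $\operatorname{dist}$ denotes Hamming distance. Datasets at distance at most $m$ are *$m$-neighbors*. Norms are Euclidean unless marked otherwise.

**Definition 2.1.** *A mechanism $\mathcal M$ satisfies $(m,\epsilon,\delta)$-GP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all $m$-neighbors $D,D'$ and all events $O$.*

For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int P^\alpha Q^{1-\alpha}$.

**Definition 2.2** ([15, 21]). *A mechanism $\mathcal M$ satisfies $(m,\alpha,\tau)$-Rényi group privacy (RGP) if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\tau$ for all $m$-neighbors $D,D'$.*

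The cases $m=1$ are DP and Rényi DP (RDP). In the *unbounded* variant, used in Section 4.2, one neighbor is obtained from the other by adding at most $m$ records.

We use standard properties of $D_\alpha$ [30]. It is nondecreasing in $\alpha$, at least the KL divergence, additive over products, convex in its second argument, and does not increase under post-processing. Moreover,
$$D_\alpha\big(\mathcal N(u,\sigma^2I)\,\|\,\mathcal N(v,\sigma^2I)\big)=\frac{\alpha\|u-v\|^2}{2\sigma^2}.\tag{1}$$
Finally, $(m,\alpha,\tau)$-RGP implies $\big(m,\tau+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-GP [21].

### 2.2 From DP to GP

The generic conversion turns $(\epsilon',\delta')$-DP into $\big(m,m\epsilon',\frac{e^{m\epsilon'}-1}{e^{\epsilon'}-1}\delta'\big)$-GP. A mechanism certified to be $(m,\epsilon,\delta)$-GP in this way is therefore $(\epsilon/m,\delta/m)$-DP.

### 2.3 Mean Estimation

Fix $R\ge1$, $0<\gamma\le1/10$ and $0<\epsilon\le1$. The records are i.i.d. in $\mathbb R^d$ with mean $\mu$, where $\|\mu\|\le R$. They are *subgaussian* if $\mathbb Ee^{\langle v,x-\mu\rangle}\le e^{\|v\|^2/2}$ for all $v$. This class includes $\mathcal N(\mu,I)$. A mechanism is *$\gamma$-accurate* for a class if $\|\mathcal M(D)-\mu\|\le\gamma$ with probability at least $9/10$ for every distribution in it.

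We treat two privacy requirements together:

- the *approximate setting*: $(m,\epsilon,\delta)$-GP with $0<\delta\le\epsilon/(10\sqrt d)$;
- the *Rényi setting*: $(m,\alpha,\epsilon^2)$-RGP for a fixed $\alpha\ge2$, on which constants may depend.

The notation $\widetilde O$ hides polylogarithmic factors in $m,d,R,1/\gamma,1/\epsilon$ and $1/\delta$.

## 3 MAIN RESULTS

Section 3.1 states the upper bound and Section 3.2 proves it. Section 3.3 gives the lower bound, and Section 3.4 gives the converse for general mechanisms.

### 3.1 General Upper Bound

**Theorem 3.1** (Mean estimation under GP). *In both settings, there is a mechanism that is $\gamma$-accurate for all subgaussian distributions with*
$$n=\widetilde O\left(\frac d{\gamma^2}+\frac{d\sqrt m}{\gamma\epsilon}+\frac{m\sqrt d}{\gamma\epsilon^{3/2}}\right).$$
*In the Rényi setting, the first two terms carry no logarithmic factors.*

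We derive this from a statement about arbitrary vector statistics. The set $\mathcal G$ below plays the role of the typical datasets.

**Theorem 3.2** (Calibration to typical group sensitivity). *Let $\mathcal G$ be a nonempty compact set of datasets with records in a Euclidean space. Let $f:\mathcal G\to\mathbb R^d$ be continuous, with $\|f\|\le\Lambda$. Given $\alpha\ge2$, $0<\tau\le1$ and $a,b>0$, put*
$$\theta=\sqrt{\tau/\alpha},\qquad s=\tfrac14\min\{\theta,1/\alpha\},$$
$$K=\left\lceil\frac ms\log\Big(100\big(\Lambda^2/a+\log(4/\tau)\big)\Big)\right\rceil,\qquad H=K+m.$$
*Suppose that*
$$\|f(Y)-f(Y')\|^2\le ak+bk^2\quad\text{whenever }Y,Y'\in\mathcal G\text{ and }k=\operatorname{dist}(Y,Y')\le13H.\tag{2}$$
*Then some mechanism satisfies $(m,\alpha,\tau)$-RGP on all datasets and, on each $D\in\mathcal G$, returns with probability at least $0.99$ a draw from $\mathcal N(f(D),\sigma^2I)$, where*
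$$\sigma^2=4m(a+23bH)/\theta^2.$$

The coefficient $a$ describes the effect of a single record. It is multiplied here by $m$, whereas the usual calibration multiplies it by $m^2$.

### 3.2 Proof of the Upper Bound

**Extending the statistic.** Write $\Delta^2=4m(a+23bH)$ and $h(D)=\min_{Y\in\mathcal G}\operatorname{dist}(D,Y)$. The next lemma is a localized form of the extension argument of Kirszbraun and Minty [20].

**Lemma 3.1.** *There is a map $g$ on all datasets such that $g=f$ on $\mathcal G$, $\|g\|\le\Lambda$, and $\|g(D)-g(D')\|\le\Delta$ for all $m$-neighbors with $\min\{h(D),h(D')\}\le K$.*

PROOF. Let $\omega(k)=\sqrt{ak+bk^2}$. This function is increasing and subadditive, and $\omega(k)^2/k$ is increasing. Set $g(D)=0$ if $h(D)>H$. Otherwise, call $Y\in\mathcal G$ *admissible for $D$* if $\operatorname{dist}(D,Y)\le12H$, and let $g(D)$ minimize
$$\Phi_D(z)=\max_{Y\text{ admissible}}\Big\{\|z-f(Y)\|^2-4\,\omega(\operatorname{dist}(D,Y))^2\Big\}.$$
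Since $\mathcal G$ is compact and $\operatorname{dist}$ is lower semicontinuous, the maximum is attained and the construction is Borel measurable. The function $\Phi_D(z)-\|z\|^2$ is convex, so the minimizer is unique and
$$\Phi_D(z)\ge\Phi_D(g(D))+\|z-g(D)\|^2.\tag{3}$$
Projecting $z$ onto the ball of radius $\Lambda$ increases no term of the maximum. Hence $\|g(D)\|\le\Lambda$.

Let $Y_1\in\mathcal G$ be nearest to $D$. If $Y$ is admissible at distance $k$, then $\operatorname{dist}(Y_1,Y)\le\min\{2k,13H\}$, so (2) gives $\|f(Y_1)-f(Y)\|\le2\omega(k)$. Thus $\Phi_D(g(D))\le\Phi_D(f(Y_1))\le0$, which means that
$$\|g(D)-f(Y)\|\le2\omega(\operatorname{dist}(D,Y))\quad\text{for all admissible }Y.\tag{4}$$
In particular, $g=f$ on $\mathcal G$.

Now take $D,D'$ as in the statement. Some $Y_0\in\mathcal G$ is within distance $H$ of both. Let $z$ be either $g(D)$ or $g(D')$, so that $\|z-f(Y_0)\|\le2\omega(H)$ by (4). Let $Y$ attain $\Phi_D(z)$, and put $k=\operatorname{dist}(D,Y)$. By (2), $\|z-f(Y)\|\le3\omega(H)+\omega(k)$. Comparing with the term for $Y_0$ gives
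$$-4\omega(H)^2\le\Phi_D(z)\le18\omega(H)^2-2\omega(k)^2.$$
Hence $\omega(k)^2\le11\omega(H)^2$, and so $k\le11H$. It follows that $Y$ is also admissible for $D'$, and
$$\Phi_D(z)-\Phi_{D'}(z)\le4\big(\omega(k+m)^2-\omega(k)^2\big)\le\Delta^2.$$
The same bound holds with $D$ and $D'$ exchanged. Adding two instances of (3), we obtain
$$2\|g(D)-g(D')\|^2\le(\Phi_D-\Phi_{D'})(g(D'))+(\Phi_{D'}-\Phi_D)(g(D))\le2\Delta^2.\qquad\square$$

**Ensuring RGP on all datasets.** We use propose-test-release [9], with an acceptance probability that decays doubly exponentially in $h(D)$. This rapid decay yields a Rényi guarantee with no failure probability.

PROOF OF THEOREM 3.2. Let $\nu=\mathcal N(0,\sigma^2I)$ and $p(D)=\exp(-e^{s\,h(D)/m}/100)$. The mechanism samples from
$$\mathcal M(D)=p(D)\,\mathcal N(g(D),\sigma^2I)+(1-p(D))\,\nu.$$
On $\mathcal G$ we have $g=f$ and $p\ge0.99$. For privacy, let $D,D'$ be $m$-neighbors, so that $|h(D)-h(D')|\le m$.

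*Case 1: $\min\{h(D),h(D')\}\le K$.* The output is a post-processing of two independent variables. One is a draw from $\mathcal N(g(D),\sigma^2I)$. The other is an exponential variable of rate $e^{s\,h(D)/m}$, which is compared with $1/100$. By (1) and Lemma 3.1, the Gaussian variable contributes at most $\tau/2$ to the divergence.

The two exponential rates have ratio $e^t$ with $|t|\le s\le1/(4\alpha)$. Put $y=(\alpha-1)(e^t-1)$, so that $|y|\le1.1(\alpha-1)|t|<1/2$. Direct integration shows that their divergence is
$$-t-\frac{\log(1-y)}{\alpha-1}\le e^t-1-t+\frac{y^2}{\alpha-1}\le2\alpha t^2\le\frac\tau8.$$
The total is less than $\tau$.

*Case 2: $h(D),h(D')>K$.* Both acceptance probabilities are at most $\frac\tau4e^{-\Lambda^2/a}$. The density of $\mathcal N(g(D),\sigma^2I)$ with respect to $\nu$ has $L^\alpha(\nu)$ norm
$$\exp\big((\alpha-1)\|g(D)\|^2/(2\sigma^2)\big)\le e^{\Lambda^2/a},$$
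because $\sigma^2\ge\alpha a$. The density of $\mathcal M(D)$ therefore has $L^\alpha(\nu)$ norm at most $1+\tau/4$. The density of $\mathcal M(D')$ is at least $1-\tau/4$ everywhere. Consequently,
$$D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\frac\alpha{\alpha-1}\log\Big(1+\frac\tau4\Big)-\log\Big(1-\frac\tau4\Big)\le\tau.\qquad\square$$

**Choosing the typical datasets.** We use a form of resilience [27]. Call $Y=(y_1,\dots,y_n)$ *$(a_0,b_0)$-resilient* if there is a center $\mu$ with $\|\mu\|\le R$ such that
$$\Big\|\sum_{i\in S}(y_i-\mu)\Big\|^2\le a_0|S|+b_0|S|^2\quad\text{for every }S\subseteq\{1,\dots,n\}.\tag{5}$$

**Lemma 3.2.** *The $(a_0,b_0)$-resilient datasets form a compact set. On this set, $f(Y)=\sum_iy_i$ has norm at most $\Lambda=n(R+\sqrt{a_0+b_0})$. It satisfies (2) with $a=16a_0$ and $b=16b_0$, provided that $n\ge26H$.*

PROOF. The pairs $(Y,\mu)$ satisfying (5) form a closed set. Applying (5) to singletons shows that this set is bounded, and also gives the bound on $f$.

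Suppose that $Y,Y'$ differ on a set $S$ of size $k\le n/2$. Choose a disjoint set $S'$ of the same size. Then
$$f(Y)-f(Y')=\Big(\sum_Sy_i-\sum_{S'}y_i\Big)-\Big(\sum_Sy_i'-\sum_{S'}y_i'\Big).$$
The center cancels inside each bracket, so each has norm at most $2\sqrt{a_0k+b_0k^2}$. □

PROOF OF THEOREM 3.1. Fix a set $S$ of size $k$. A $1/2$-net of the unit sphere with at most $5^d$ points gives
$$\Pr\Big[\Big\|\sum_{i\in S}(x_i-\mu)\Big\|>t\Big]\le5^de^{-t^2/(8k)}.$$
For $t^2=16dk+8k^2\log(21n)$, this is at most $(21n)^{-k}$. A union bound over $S$ shows that the sample is $(16d,8\log(21n))$-resilient with probability at least $0.95$.

Apply Theorem 3.2 with Lemma 3.2, and divide the output by $n$. With $\ell=\log(21nR/\tau)$, we have $H=O(m\ell/s)$. The empirical mean has mean squared error at most $d/n$. By two applications of Markov's inequality, with overall probability at least $0.92$ the error is at most
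$$10\sqrt{\frac dn}+\frac{10\sigma\sqrt d}n=O\left(\sqrt{\frac dn}+\frac{d\sqrt m}{\theta n}+\frac{m\ell\sqrt d}{\theta\sqrt s\,n}\right).\tag{6}$$
Since $\theta\le2\sqrt s$, the requirement $n\ge26H$ is absorbed by the sample size needed for the last term.

In the Rényi setting, $\tau=\epsilon^2$, and both $\theta$ and $s$ are $\Theta(\epsilon)$. In the approximate setting, choose $\tau=\epsilon/2$ and $\alpha=1+2\log(1/\delta)/\epsilon$. This gives $(m,\epsilon,\delta)$-GP, with $\theta=\Theta(\epsilon/\sqrt{\log(1/\delta)})$ and $s=\Theta(\epsilon/\log(1/\delta))$. Solving (6) for $n$ completes the proof. □

### 3.3 Tightness of the Upper Bound

**Theorem 3.3** (Lower bound). *In both settings, every mechanism that is $\gamma$-accurate for $\{\mathcal N(\mu,I):\|\mu\|\le1\}$ requires*
$$n=\Omega\left(\frac d{\gamma^2}+\frac{d\sqrt m}{\gamma\epsilon}+\frac{m\sqrt d}{\gamma\epsilon}\right).$$

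The proof combines Assouad's method with a fingerprinting argument [3, 4, 16] applied to blocks of records.

PROOF. Set $\delta=0$ in the Rényi setting. Let $P,Q$ be the output distributions on two $m$-neighbors. For every bounded function $Z$,
$$\mathbb E_PZ-\mathbb E_QZ\le2\epsilon\sqrt{\mathbb E_QZ^2}+2\delta\sup|Z|.\tag{7}$$
In the approximate setting, this follows by applying Definition 2.1 to the level sets of the positive and negative parts of $Z$. In the Rényi setting, it follows from Cauchy–Schwarz and $\chi^2(P\|Q)\le e^{\epsilon^2}-1$. We also have
$$\operatorname{TV}(P,Q)\le\min\{3/4,\,2\epsilon\}.\tag{8}$$
Indeed, the total variation distance is at most $1-e^{-\epsilon}+\delta$ in the first setting, and at most $\epsilon/\sqrt2$ in the second by Pinsker's inequality.

*The first and third terms.* Let $\zeta=10\gamma/\sqrt d$, and consider the means in $\{\pm\zeta\}^d$. An estimate with error at most $\gamma$ gets at most $d/100$ signs wrong. The expected fraction of wrong signs is therefore at most $0.11$. By averaging, there are two means, differing in one coordinate, whose probabilities of a wrong sign in that coordinate sum to at most $0.22$. The corresponding output distributions have total variation distance at least $0.78$.

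The two input distributions have total variation distance at most $\zeta\sqrt n$, so $n=\Omega(d/\gamma^2)$. Moreover, the samples can be coupled record by record so that the number $N$ of differing records has $\mathbb EN\le n\zeta$. Applying (8) along $\lceil N/m\rceil$ steps gives
$$0.78\le\frac34+\frac{2\epsilon n\zeta}m.$$
Thus $n=\Omega(m\sqrt d/(\gamma\epsilon))$. Also $n>m$, since otherwise (8) would apply to every pair of datasets.

*The second term.* Draw $\mu$ from the density
$$w(\mu)=\prod_{j=1}^d\sqrt d\,\cos^2\big(\pi\sqrt d\,\mu_j/2\big)\quad\text{on }[-d^{-1/2},d^{-1/2}]^d.$$
It vanishes on the boundary and satisfies $\mathbb E\|\nabla\log w\|^2=\pi^2d^2$. For an output $o$, let $V(o,\mu)$ be the projection of $o-\mu$ onto the ball of radius $\gamma$. This projection has a positive semidefinite Jacobian almost everywhere, equal to $I$ inside the ball. Accuracy and integration by parts in $\mu$ give
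$$0.9d\le\mathbb E[-\operatorname{div}_\mu V]=\mathbb E\Big\langle V,\ \nabla\log w(\mu)+\sum_i(x_i-\mu)\Big\rangle.$$
The term involving $w$ is at most $\pi\gamma d<0.4d$. Hence
$$\mathbb E\Big\langle V,\sum_i(x_i-\mu)\Big\rangle\ge d/2.\tag{9}$$

Partition the records into at most $2n/m$ blocks of size at most $m$. For a block $S$, let $W=\sum_{i\in S}(x_i-\mu)$, and obtain $D'$ by resampling that block. Conditionally on $(\mu,D,D')$, apply (7) to $Z(o)=\langle V(o,\mu),W\rangle$, which satisfies $|Z|\le\gamma\|W\|$.

Given $\mu$, the output $\mathcal M(D')$ is independent of $W$. So $Z(\mathcal M(D'))$ has mean zero and second moment at most $\gamma^2m$. Averaging (7) and using Jensen's inequality,
$$\mathbb E\langle V(\mathcal M(D),\mu),W\rangle\le2\epsilon\gamma\sqrt m+2\delta\gamma\sqrt{md}\le4\epsilon\gamma\sqrt m.$$
Summing over the blocks and comparing with (9) yields $n\ge d\sqrt m/(16\gamma\epsilon)$. □

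Theorems 3.1 and 3.3 match up to logarithms whenever $\epsilon$ is constant or $m\le\epsilon d$. In the Rényi setting, they match up to a constant when $m$ is smaller than $\epsilon d$ by a polylogarithmic factor.

**Corollary 3.1** (Cost of the generic conversion). *In the approximate setting, a $\gamma$-accurate mechanism certified through Section 2.2 requires $n=\Omega(dm/(\gamma\epsilon))$.*

PROOF. Apply Theorem 3.3 with group size $1$ and parameters $(\epsilon/m,\delta/m)$. □

**Remark.** Some assumption on the data is needed for the improved accuracy. Repeating each record $m$ times turns a GP mechanism for $n$ records into a DP mechanism for $n/m$ records with the same empirical mean. Accuracy on *all* datasets therefore costs a factor $m$. This agrees with the lower bound in [15], which uses $m$ identical records.

### 3.4 From RGP to RDP

We next show that a square-root cost is unavoidable well beyond mean estimation.

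**Theorem 3.4** (Converse conversion). *Let $\alpha>1$, and let $\mathcal M$ be an $(m,\alpha,\tau)$-RGP mechanism with finite record domain and finite output set. There is an $(\alpha,8\tau/m)$-RDP mechanism $\mathcal M'$ such that, for every $D$,*
$$D_\alpha(\mathcal M(D)\|\mathcal M'(D))\le\tau\quad\text{and}\quad D_\alpha(\mathcal M'(D)\|\mathcal M(D))\le\tau.$$

By Hölder's inequality, if $\mathcal M$ fails at a task with probability $\beta$, then $\mathcal M'$ fails with probability at most $(e^\tau\beta)^{1-1/\alpha}$ on the same data. None of these bounds depends on $n$ or on the sizes of the two sets. The construction is a penalized version of the Rényi center [22, 26].

PROOF. Write $P_Y=\mathcal M(Y)$. Since $\tau$ is finite, all $P_Y$ have the same support, and we discard the other outputs. Put $r=\lceil m/2\rceil-1$ and $c=2\tau/(r+1)\le4\tau/m$.

Fix $D$. For a probability vector $\lambda$ on the ball $B(D)=\{Y:\operatorname{dist}(D,Y)\le r\}$, define
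$$w_Y=\lambda_Ye^{-(\alpha-1)c\operatorname{dist}(D,Y)},\qquad U(o)=\Big(\sum_Yw_YP_Y(o)^\alpha\Big)^{1/\alpha},\qquad Z=\sum_oU(o).$$
Choose $\lambda$ to maximize $Z$. Set $\mathcal M'(D)=Q_D=U/Z$ and $V_D=\frac\alpha{\alpha-1}\log Z$. The point mass at $D$ gives $Z=1$, so $V_D\ge0$.

Differentiating $Z$ from the maximizer toward the point mass at $Y\in B(D)$ gives
$$e^{-(\alpha-1)c\operatorname{dist}(D,Y)}\sum_oP_Y(o)^\alpha U(o)^{1-\alpha}\le Z.$$
Equivalently,
$$D_\alpha(P_Y\|Q_D)\le V_D+c\operatorname{dist}(D,Y).\tag{10}$$
For any $Q$ of full support, the identity $\sum_oU^\alpha Q^{1-\alpha}=\sum_Yw_Y\sum_oP_Y^\alpha Q^{1-\alpha}$ gives
$$V_D+D_\alpha(Q_D\|Q)\le\max_{Y\in B(D)}\big\{D_\alpha(P_Y\|Q)-c\operatorname{dist}(D,Y)\big\}.\tag{11}$$
Taking $Q=P_D$ shows that $V_D+D_\alpha(Q_D\|P_D)\le\tau$. Together with (10) for $Y=D$, this proves both closeness claims.

We now extend (10) to $\operatorname{dist}(D,Y)=r+1$. Normalize $w$ to a probability vector $\bar w$, and put
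$$\bar U=\Big(\sum_W\bar w_WP_W^\alpha\Big)^{1/\alpha},\qquad\bar P=\sum_W\bar w_WP_W.$$
Then $Q_D$ is proportional to $\bar U$, and $\bar U\ge\bar P$. Hölder's inequality gives
$$\sum_o\bar U\le\Big(\sum_o\bar U^\alpha P_D^{1-\alpha}\Big)^{1/\alpha}\le e^\tau,$$
so $Q_D\ge e^{-\tau}\bar P$. Every $W\in B(D)$ is within distance $2r+1\le m$ of $Y$. By convexity in the second argument,
$$D_\alpha(P_Y\|Q_D)\le\tau+D_\alpha(P_Y\|\bar P)\le2\tau=c(r+1),$$
as required.

Finally, let $D,D'$ differ in one record. Apply (11) with $Q=Q_{D'}$, and bound its right side using the extended form of (10) for $D'$. This gives
$$V_D+D_\alpha(Q_D\|Q_{D'})\le V_{D'}+c.$$
Adding the symmetric inequality shows that the two divergences sum to at most $2c\le8\tau/m$. □

**Remark.** The budget $8\tau/m$ is optimal up to the constant. Let $\mathcal M$ apply randomized response with Rényi budget $\tau/m$ independently to each of $n$ bits. Its output is a product distribution, so for any $\mathcal M'$ that is close in the above sense, the KL divergences between corresponding marginals sum to at most $\tau$. By averaging, there are two datasets differing only in some bit $i$ on which the $i$-th marginal has divergence at most $2\tau/n$. Post-processing shows that the RDP budget of $\mathcal M'$ is at least $\tau/m-o(1)$ as $n\to\infty$.

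## 4 APPLICATIONS

This section gives an efficient mechanism based on the same observation, applies it to subsampling, and then uses Theorem 3.2 for covariance estimation.

### 4.1 Filtered Gaussian Mechanism

Clip each record to norm at most $C$, and fix $\rho\ge0$. Two records $i\ne j$ *conflict* if $\langle x_i,x_j\rangle>\rho C^2$. Let $u(D)$ solve the convex quadratic program
$$\text{minimize }\sum_i(1-u_i)^2\qquad\text{subject to }u_i+u_j\le0\text{ for all conflicting }i,j.\tag{12}$$
Define $F(D)=\sum_i\max\{u_i(D),0\}\,x_i$. This is computable in polynomial time, and it equals the clipped sum when there are no conflicts.

**Theorem 4.1.** *If $D'$ is obtained from $D$ by a total of $k$ insertions and deletions, then*
$$\|F(D)-F(D')\|\le2C\big(\sqrt k+k\sqrt\rho\big).$$
*Hence $F(D)+\mathcal N(0,C^2\sigma^2I)$ satisfies $\big(k,\alpha,4\alpha(k+\rho k^2)/\sigma^2\big)$-unbounded RGP for all $k$ and all $\alpha>1$ simultaneously.*

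Simply deleting all conflicting records would not work, since one inserted record can conflict with many others. The following lemma shows that (12) avoids this problem.

**Lemma 4.1.** *For any finite graph, the Euclidean projection $\Pi$ onto the cone $\{u:u_i+u_j\le0\text{ for all edges }ij\}$ is nonexpansive in both $\ell_1$ and $\ell_\infty$.*

PROOF. Let $A$ be the set of constraints that are tight at $\Pi z$. Small moves from $\Pi z$ within the subspace $\{u:u_i+u_j=0\text{ for }ij\in A\}$ remain feasible. Hence $\Pi z=P_Az$, where $P_A$ is the orthogonal projection onto that subspace.

The matrix $P_A$ is block diagonal over the connected components of the graph with edge set $A$. A nonbipartite component has block $0$. A bipartite component with $t$ vertices and sign vector $\chi\in\{\pm1\}^t$ has block $\chi\chi^\top/t$. Thus $P_A$ has operator norm at most $1$ in both norms.

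Along a line segment, $\Pi$ is continuous and always agrees with one of the finitely many maps $P_A$. Two such maps either agree on the whole segment or agree at no more than one point of it. The segment therefore splits into finitely many pieces, on each of which $\Pi$ equals a single $P_A$. Summing over the pieces proves the lemma. □

PROOF OF THEOREM 4.1. Since $\Pi0=0$, Lemma 4.1 gives $\|u(D)\|_\infty\le1$. Form the conflict graph on the records of both datasets, listing the unchanged records once. Let $z$ equal $1$ on $D$ and $-1$ elsewhere, and define $z'$ in the same way for $D'$.

Extend $u(D)$ by $-1$ outside $D$. This vector satisfies every constraint of the larger graph, and it is already the closest vector to $z$ under the constraints inside $D$. So it equals $\Pi z$, and likewise for $D'$. The positive parts $w=(\Pi z)_+$ and $w'=(\Pi z')_+$ therefore satisfy
$$\|w-w'\|_1\le\|z-z'\|_1\le2k.$$

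Put $v=(w-w')_+$ and $v'=(w'-w)_+$. The entries of $v$ lie in $[0,1]$. Its support is contained in that of $w$, which contains no conflicting pair. Hence
$$\Big\|\sum_iv_ix_i\Big\|^2\le C^2\big(\|v\|_1+\rho\|v\|_1^2\big),$$
and the same holds for $v'$. Since $\|v\|_1+\|v'\|_1\le2k$, the triangle inequality gives the sensitivity bound. The privacy claim follows from (1). □

**Corollary 4.1.** *Suppose $R\le d^{1/4}$. In both settings, a polynomial-time mechanism is $\gamma$-accurate for all subgaussian distributions with*
$$n=\widetilde O\left(\frac d{\gamma^2}+\frac{d\sqrt m+md^{3/4}}{\gamma\epsilon}\right).$$
*For $m\le\sqrt d$, this is optimal up to logarithms for every $\epsilon\le1$.*

PROOF. Let $\ell=\log(21n)$. The net bound in Section 3.2 shows that, with probability at least $0.98$, all records have norm at most $C=O(\sqrt{d+\ell})$. For $i\ne j$, write
$$\langle x_i,x_j\rangle=\langle x_i,x_j-\mu\rangle+\langle x_i-\mu,\mu\rangle+\|\mu\|^2.$$
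Apply the subgaussian tail bound to the first term conditionally on $x_i$, and to the second term directly. After a union bound, all these inner products are $O(\sqrt{d\ell}+\ell)$, except with additional probability $0.02$.

Set $\rho C^2$ equal to this bound. On these events, $F(D)=\sum_ix_i$. Replacing $m$ records takes $2m$ insertions and deletions, so the group sensitivity of $F$ is $\widetilde O(\sqrt{md}+md^{1/4})$ on all datasets. Add Gaussian noise whose standard deviation is this sensitivity divided by $\theta$, and conclude as in (6). Optimality follows from Theorem 3.3. □

### 4.2 Subsampled Gaussian Mechanism

Suppose each record is sampled independently with probability $q$. Theorem 3.1 of [15] states that if a mechanism satisfies $(k,\alpha,\tau_k)$-unbounded RGP for $0\le k\le m$, then its subsampled version satisfies $(m,\alpha,\tau)$-unbounded RGP with $\tau=\frac1{\alpha-1}\log\mathbb Ee^{(\alpha-1)\tau_k}$, where $k\sim\operatorname{Bin}(m,q)$. Combining this with Theorem 4.1 gives the following bound.

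**Corollary 4.2.** *The subsampled filtered Gaussian mechanism satisfies $(m,\alpha,\tau)$-unbounded RGP with*
$$\tau=\frac1{\alpha-1}\log\sum_{k=0}^m\binom mkq^k(1-q)^{m-k}\exp\left(\frac{4\alpha(\alpha-1)(k+\rho k^2)}{\sigma^2}\right).$$

**Remark.** Without the filter, the bound of [15] has $k^2/2$ in place of $4(k+\rho k^2)$. As $\sigma\to\infty$, the ratio of our bound to theirs tends to
$$8\left(\frac{\mathbb Ek}{\mathbb Ek^2}+\rho\right)\le8\left(\frac1{qm}+\rho\right).$$
To use this in DP-SGD, apply (12) to the clipped gradients of each batch and add the budgets over the steps. Privacy holds for arbitrary gradients, and a step is unchanged when its batch has no conflicts. When conflicts occur the filter introduces bias, which we have not evaluated on real training data.

### 4.3 Covariance Estimation

**Theorem 4.2.** *Let the records be drawn from $\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$. In both settings, $\Sigma$ can be estimated to Frobenius error $\gamma$, with probability at least $9/10$, using*
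$$n=\widetilde O\left(\frac{d^2}{\gamma^2}+\frac{d^2\sqrt m}{\gamma\epsilon}+\frac{md}{\gamma\epsilon^{3/2}}\right).$$

PROOF. Treat $x_ix_i^\top$ as a record in $\mathbb R^{d^2}$ with mean $\Sigma$, and take $R=\sqrt d$. For a fixed set of $k$ records, the centered sum has Frobenius norm at most $\|W^\top W-kI\|_F$, where $W$ is a standard Gaussian $k\times d$ matrix.

We have $\mathbb E\|W^\top W-kI\|_F^2=kd(d+1)$ and $\mathbb E\|W\|_{\rm op}\le\sqrt k+\sqrt d$. By Markov's inequality, the matrices $W_0$ with
$$\|W_0^\top W_0-kI\|_F\le3d\sqrt k\quad\text{and}\quad\|W_0\|_{\rm op}\le4(\sqrt k+\sqrt d)$$
have Gaussian measure at least $1/2$. By Gaussian isoperimetry, $W$ lies within Frobenius distance $t$ of such a matrix, except with probability $e^{-t^2/2}$. In that case,
$$\|W^\top W-kI\|_F\le3d\sqrt k+8(\sqrt k+\sqrt d)t+t^2.$$
For $t^2=2k\log(21n)$, the right side is $O(d\sqrt k+k\log(21n))$. A union bound shows that the sample is $(O(d^2),O(\log^2(21n)))$-resilient with probability at least $0.95$. The empirical covariance has mean squared error at most $2d^2/n$. The proof of Theorem 3.1 now applies in dimension $d^2$. □

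## 5 RELATED WORK

Jiang et al. [15], Ganesh [11] and Schuchardt et al. [25] analyze the group privacy of given subsampled mechanisms. Ganev et al. [12] do so for synthetic data mechanisms. Dong, Roth and Su [7] determine the optimal generic conversion between privacy guarantees. These works fix a mechanism or its DP guarantee, whereas we optimize over all mechanisms for a task.

Square-root behavior has been observed in more restricted models. Bun, Nelson and Stemmer [2] proved it for local DP, where every record receives its own noise. Van Dijk et al. [29] obtain it for variants of DP-SGD by tracking how a group is spread over separately perturbed batches. Theorem 4.1 obtains it for groups of size up to $1/\rho$ with a single noise vector at the central-model scale.

User-level DP [1, 19] protects the blocks of a known partition, and its estimators rely on averaging within those blocks. That step is unavailable under GP. Since GP implies user-level DP, the $d\sqrt m$ term of our lower bound is essentially known from this literature, and we included a proof for completeness. What is new is that this rate can be attained while protecting all groups, together with the term $m\sqrt d$ at which it stops being attainable.

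The closest statistical results concern robustness. Chen, Ding, Majid and McKelvie [5] recover the empirical Gaussian mean from $m$ corruptions to error $\widetilde O((\sqrt{md}+m)/n)$, and apply this to individual privacy. Iverson, Kamath, Mouzakis and Smith [14] show that this is the optimal *empirical sensitivity*, up to logarithms. Their lower bounds use block resampling and coupling, as ours do. Empirical sensitivity compares a random dataset with its corruptions, while GP constrains every pair of neighbors.

Several of our tools have precedents in private estimation. Resilience and robustness are used in [13, 18], and strong convexity is used to stabilize an estimator in [17]. FriendlyCore [28] filters records by a pairwise predicate. Raskhodnikova and Smith [24] obtain $\ell_1$ stability from a quadratic program on a graph, which inspired (12). Adapting noise to the dataset goes back to smooth sensitivity [23] and propose-test-release [9]. The identity behind (11) is due to Sibson [26]. For background on DP and on robust estimation, see [8] and [6].

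## 6 CONCLUSION

For high-dimensional estimation, the cost of group privacy can grow as the square root of the group size, with no relaxation of the definition. We determined the optimal rate for Gaussian means and showed that the generic conversion misses it by a polynomial factor. We also proved a converse for general Rényi mechanisms and gave an efficient filter that is compatible with subsampling.

Two questions remain open. One is whether $\epsilon^{-3/2}$ in Theorem 3.1 can be replaced by $\epsilon^{-1}$. The other is whether a polynomial-time mechanism can attain the optimal rate for $m>\sqrt d$.
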